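# The optimal size of joint MIP relaxations of Lipschitz continuous nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract** Methods for mixed-integer problems with Lipschitz continuous nonlinearities replace every nonlinearity by its own mixed-integer linear model, so the sizes of these models add up. We ask whether they have to, and show that they do not, even for unrelated functions. Consider $p$ functions of a fixed number $d$ of arguments, with Lipschitz constants $L_i$, on cubes of side length $D_i$. Put $N_i=\max\{2,\lceil L_iD_i/\varepsilon\rceil\}^d$ and $N=\sum_iN_i$. We prove that the smallest $\varepsilon$-accurate mixed-binary linear relaxation of all $p$ graphs has, in the worst case, $\Theta(N^{1/3}+\sum_i\log N_i)$ variables and constraints. If the coefficients, after scaling, must be integers of absolute value at most $2^B$, the term $\sqrt{N/B}$ has to be added, and the bound is again tight. For $w$-bit fixed-point sampling data, the same technique exactly models the master problem of Schmidt, Sirvent, and Wollner with $K$ quadrilaterals, using $O((Kw)^{1/3}+pw)$ instead of $\Theta(K)$ additional variables and constraints. Our formulations are dense and rely on exact arithmetic. The results concern model size, not solution time.

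**Keywords** Mixed-integer nonlinear optimization · Lipschitz optimization · Formulation size · Piecewise linear relaxations · Chinese remainder theorem

**Mathematics Subject Classification** 90C11 · 90C26 · 90C60

## 1 Introduction

A common way to solve a nonconvex mixed-integer nonlinear problem (MINLP) is to enclose the graph of each nonlinearity in a union of polytopes and to solve the resulting mixed-integer linear problem (MIP). Schmidt, Sirvent, and Wollner [18] showed that function values and Lipschitz constants are enough for this purpose. Their method encloses $p$ univariate graphs in chains of quadrilaterals, which are refined adaptively. It has since been extended to implicit [19] and multivariate [9] constraints.

The price of this generality is the size of the master problem. The model in [18, Lemma 1] spends one binary variable and six inequalities on each quadrilateral, so it may grow by an amount proportional to $p$ in every iteration. The factor $p$ looks unavoidable: the functions are unrelated, they are evaluated at unrelated arguments, and the set to be modeled is a Cartesian product.

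In this paper, we ask whether this impression is correct. *Is a relaxation of $p$ unrelated nonlinearities necessarily about $p$ times as large as a relaxation of one?*

Models for a single nonlinearity are well studied. The logarithmic formulations of [11,15,23] need few integer variables, but their total size is at least linear in the number of pieces. For the square function, total size $O(\log(1/\varepsilon))$ is possible [4]. For a general Lipschitz function, Yarotsky's approximation theorem for ReLU networks [25] and the standard MIP model of such networks [5] give size $O(\sqrt{N_i})$, with $N_i$ as in the abstract. The sum $\sum_i\sqrt{N_i}$ is the best bound for $p$ functions that we know to follow directly from published results.

Our contribution is the exact order of the worst-case size. For mixed-binary formulations of the $p$ graphs, with a fixed number of arguments per function, it is

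$$
\Big(\sum_{i=1}^pN_i\Big)^{1/3}+\sum_{i=1}^p\log N_i .
$$

The root is taken of the sum, whereas separate models need order $\sum_iN_i^{1/3}$ in the worst case. In particular, if $N_1=\dots=N_p\le p^2$, an arbitrary Lipschitz function costs on average only $O(\log N_1)$ variables and constraints, as the square function does. We also determine the order for every bound on the coefficients, and we compress the master problems of [18] for fixed-point data. The main idea is to store all functions in one matrix, each modulo a different prime power. A single matrix-vector product then serves all $p$ evaluations. These evaluations interfere with each other, but one equation in binary variables removes all interference terms at once.

Several ingredients come from other areas. Encoding a Lipschitz function by its increments goes back to Kolmogorov and Tikhomirov [12]. Storing many bits in one coefficient is the bit extraction technique of [2,3,25]. Parallel computation by Chinese remaindering, and its combination with routing networks, is used in homomorphic encryption [7,20]. The networks we need are classical [16,17,22]. Our lower bounds use the midpoint argument of [14] and count sign patterns as in [8,10].

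The closest formulation result is due to Hrubeš and Talebanfard [10]. They show that separating a subset of $\{0,1\}^n$ from its complement has worst-case extension complexity between $2^{(1-o(1))n/3}$ and $O(2^{n/2})$, and their upper bound also uses a table with two indices. In view of [2,10], the exponent $1/3$ is to be expected for one function. What is new here is that the bound can be attained for many different functions simultaneously. This differs from Uhlig's mass production theorem [21], which concerns repeated evaluation of one Boolean function. It also differs from the savings for Cartesian products of polytopes in [13], where no integer variables are present.

Section 2 fixes the setting. In Sect. 3, we construct a small formulation for a product of arbitrary finite sets. Section 4 applies it to Lipschitz functions and proves the matching lower bounds. Section 5 treats the master problems of [18], and Sect. 6 lists open questions.

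## 2 Problem setting

We consider the problem

$$
\min_x\ c^\top x\quad\text{s.t.}\quad x\in P,\qquad f_i(x_{i_1})=x_{i_2},\quad i\in[p]:=\{1,\dots,p\}, \tag{1}
$$

where $P$ is a bounded mixed-binary linear set, $x_{i_1}$ is a subvector of $d$ entries of $x$, and $x_{i_2}$ is a single entry. The case $d=1$ is that of [18]. The function $f_i$ is defined on a box with lower corner $\underline x_{i_1}$ and side lengths at most $D_i$. It has Lipschitz constant $L_i>0$ in the maximum norm. A point of $P$ is $\varepsilon$-feasible if it violates each nonlinear equation by at most $\varepsilon$. Logarithms are to base 2, and constants in $O$, $\Omega$, and $\Theta$ depend on $d$ only.

**Definition 1** (*Formulation*) A formulation of $S\subseteq\mathbb R^\nu$ is a system of linear inequalities in $x\in\mathbb R^\nu$, auxiliary continuous variables, and auxiliary binary variables, whose feasible set projects onto $S$. Its *size* is the number of all variables plus the number of all inequalities, where an equation counts twice. For an integer $B\ge1$, it is a *$B$-formulation* if all coefficients and right-hand sides are integers of absolute value at most $2^B$. For $B=\infty$, arbitrary real numbers are allowed.

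To remove the units from (1), we substitute

$$
u_i=\frac{L_i}{\varepsilon}(x_{i_1}-\underline x_{i_1}),\qquad v_i=\frac{x_{i_2}-f_i(\underline x_{i_1})}{\varepsilon} \tag{2}
$$

and put

$$
n_i=\max\{2,\lceil L_iD_i/\varepsilon\rceil\},\qquad N_i=n_i^d,\qquad N=\sum_{i\in[p]}N_i .
$$

We extend the scaled function to $[0,n_i]^d$ by projecting coordinatewise onto its domain. It then belongs to the class $\mathcal L(n_i)$ of 1-Lipschitz functions $f\colon[0,n_i]^d\to\mathbb R$ with $f(0)=0$, and the tolerance becomes 1.

**Definition 2** (*Joint relaxation*) A joint relaxation of $f_i\in\mathcal L(n_i)$, $i\in[p]$, is a set $\mathcal R$ with

$$
\prod_{i\in[p]}\operatorname{graph}(f_i)\ \subseteq\ \mathcal R\ \subseteq\ \prod_{i\in[p]}\{(u,v)\in[0,n_i]^d\times\mathbb R:\ |v-f_i(u)|\le1\}.
$$

We denote by $s_B(n_1,\dots,n_p)$ the least $s$ such that every such tuple of functions has a joint relaxation with a $B$-formulation of size at most $s$.

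If the nonlinear equations in (1) are replaced by (2) and a formulation of $\mathcal R$, we obtain a MIP that relaxes (1) and has only $\varepsilon$-feasible points. As in [18], the model of the nonlinearities makes no use of the objective or the linear constraints. Our lower bounds refer to models of this kind. We abbreviate

$$
\psi_B(t)=t^{1/3}+\sqrt{t/B},\qquad \psi_\infty(t)=t^{1/3}.
$$

## 3 Basic modeling framework

In this section, we model the choice of one element from each of $p$ finite sets. We first provide tools for routing continuous values and for shortening coefficients.

### 3.1 Routing

An *$m$-superconcentrator* is an acyclic digraph with $m$ inputs of in-degree zero and $m$ outputs of out-degree zero in which, for every $k\le m$, any $k$ inputs are joined to any $k$ outputs by $k$ vertex-disjoint paths, in some order. For every $m$, there is one with $O(m)$ vertices and arcs [16,22].

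By a *network* we mean an acyclic digraph with designated outputs whose vertices of in-degree zero are its inputs. A *setting* selects one incoming arc at every other vertex. Following the selected arcs backward from output $i$ leads to an input $\varphi(i)$, and we say that the setting realizes $\varphi$. The next lemma is a standard fact about generalized connectors; cf. [17].

**Lemma 1** *For all $R,p\ge1$, there is a network with $R$ inputs, $p$ outputs, and $O(R+p\log 2p)$ vertices and arcs in which every map $\varphi\colon[p]\to[R]$ is realized by a setting.*

*Proof* For $p=1$, join all inputs to the output. For $p\ge2$, take a $\max\{R,p\}$-superconcentrator. Keep $R$ inputs and $p$ outputs, and delete all vertices that cannot be reached from the kept inputs. Use the $p$ kept outputs as the inputs of two recursively constructed networks with $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$ outputs.

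Given $\varphi$, join the at most $p$ inputs in its image to kept outputs by vertex-disjoint paths, and select the arcs of these paths. By induction, the two smaller networks can lead each final output $i$ to the end of the path starting at $\varphi(i)$. All remaining selections are arbitrary.

The first level of the recursion has size $O(R+p)$. Each of the at most $\lceil\log p\rceil$ further levels has total size $O(p)$. □

We use these networks in both directions. Define

$$
\begin{aligned}
\mathcal G(R)&=\{(Y,y)\in[0,1]^R\times[0,1]^p:\ \exists\,\varphi\colon[p]\to[R]\text{ with } y_i=Y_{\varphi(i)}\text{ for all }i\},\\
\mathcal D(R)&=\Big\{(\lambda,X)\in\mathbb R_{\ge0}^p\times\mathbb R^R:\ \sum_i\lambda_i\le1,\ \exists\,\varphi\colon[p]\to[R]\text{ with }X_r=\sum_{i:\,\varphi(i)=r}\lambda_i\text{ for all }r\Big\}.
\end{aligned}
$$

**Lemma 2** *The sets $\mathcal G(R)$ and $\mathcal D(R)$ have 1-formulations of size $O(R+p\log2p)$.*

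*Proof* Model a setting of the network of Lemma 1 by binary variables $z_a$ with $\sum_{a\in\delta^{\rm in}(v)}z_a=1$ for every non-input vertex $v$.

For $\mathcal G(R)$, introduce $\xi_v\in[0,1]$ for each vertex, and identify these variables with $Y$ at the inputs and with $y$ at the outputs. Require $|\xi_u-\xi_v|\le1-z_a$ for every arc $a=(u,v)$. This forces equality along selected arcs and imposes nothing on the others.

For $\mathcal D(R)$, impose $\lambda\ge0$ and $\sum_i\lambda_i\le1$. Introduce flows $0\le\zeta_a\le z_a$ and require

$$
\sum_{a\in\delta^{\rm in}(v)}\zeta_a=\lambda_v+\sum_{a\in\delta^{\rm out}(v)}\zeta_a,\qquad X_r=\sum_{a\in\delta^{\rm out}(r)}\zeta_a
$$

for non-input vertices $v$ and inputs $r$. Here, $\lambda_v=\lambda_i$ at output $i$ and $\lambda_v=0$ elsewhere. For a fixed setting, the equations determine the flow in reverse topological order. The value $\zeta_a$ is the sum of those $\lambda_i$ whose backward path uses $a$. This sum is at most 1, so the flow is feasible, and $X$ is as claimed. □

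### 3.2 Long coefficients

**Lemma 3**

*(i) One linear constraint with integer data of absolute value less than $2^\ell$ can be modeled with $O(\ell)$ additional variables and constraints whose data lie in $\{0,\pm1,\pm2\}$.*

*(ii) Let $T=\kappa\beta$ with positive integers $\kappa,\beta$, and let $M$ be an integer $R\times C$ matrix with entries in $[0,2^T)$. Then the relation $Y=2^{-T}M^\top X$ has a $\beta$-formulation of size $O(\kappa R+C)$.*

*Proof* (i) Let the constraint be $g(\xi)\le0$ or $g(\xi)=0$. Write $g=\sum_{k=0}^{\ell-1}2^kg_k$ with affine functions $g_k$ whose data lie in $\{0,\pm1\}$. The equations $h_\ell=0$ and $h_k=2h_{k+1}+g_k(\xi)$ give $h_0=g(\xi)$.

(ii) Write $2^{-T}M=\sum_{k=1}^\kappa2^{-k\beta}M_k$ with integer matrices $M_k$ whose entries lie in $[0,2^\beta)$. Use $X^0=X$, $2^\beta X^k=X^{k-1}$ for $k\in[\kappa]$, and $Y=\sum_kM_k^\top X^k$. □

### 3.3 Simultaneous selection

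The following theorem is the key to all upper bounds. Note that the term $\sqrt m$ occurs only once, although the $p$ sets are arbitrary.

**Theorem 1** *Let $S_i\subseteq\{0,1\}^{w_i}$ with $w_i\ge1$ and $1\le|S_i|\le m$ for $i\in[p]$, and let $W=\sum_iw_i+p\log2p$. For every $B$, the set $S_1\times\dots\times S_p$ has a $B$-formulation of size*

$$
O\big(W+\sqrt m+\sqrt{mW/B}\big).
$$

*Proof* For a binary word $\omega$, let $\langle\omega\rangle=\sum_l2^{l-1}\omega_l$.

*Parameters.* Let $q_i$ be the least power of the $i$th prime that is at least $2^{w_i}$, and let $Q=\prod_iq_i$. The $i$th prime has $O(\log2i)$ bits, so $T_0:=\lceil\log(pQ)\rceil=O(W)$. Put

$$
\beta=\min\{B,T_0\},\quad\kappa=\lceil T_0/\beta\rceil,\quad T=\kappa\beta,\quad R=\big\lceil\sqrt{m/\kappa}\,\big\rceil,\quad C=\big\lceil\sqrt{m\kappa}\,\big\rceil .
$$

Then $pQ\le2^T$, $T=O(W)$, and $RC\ge m$. For each $i$, choose a surjection $\sigma_i\colon[R]\times[C]\to S_i$. By the Chinese remainder theorem, there are integers $E_i$ and $M_{rj}$ in $[0,Q)$ such that, for all $l\in[p]$,

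$$
E_i\equiv\begin{cases}1,&i=l,\\0,&i\ne l\end{cases}\pmod{q_l},\qquad M_{rj}\equiv\langle\sigma_l(r,j)\rangle\pmod{q_l}. \tag{3}
$$

*The model.* We use continuous variables $\lambda,X,Y,y$ and binary variables $\omega_i\in\{0,1\}^{w_i}$ and $z^+,z^-\in\{0,1\}^{2T}$. The constraints are

$$
\lambda_i=2^{-T}E_i\quad(i\in[p]),\qquad(\lambda,X)\in\mathcal D(R), \tag{4a}
$$

$$
Y=2^{-T}M^\top X,\qquad(Y,y)\in\mathcal G(C), \tag{4b}
$$

$$
2^{2T}\sum_{i\in[p]}E_iy_i=\sum_{i\in[p]}E_i\langle\omega_i\rangle+Q\big(\langle z^+\rangle-\langle z^-\rangle\big). \tag{4c}
$$

We claim that the projection onto $(\omega_1,\dots,\omega_p)$ is $\prod_iS_i$.

We have $\sum_i\lambda_i\le2^{-T}pQ\le1$, and hence $0\le Y_j\le\sum_rX_r\le1$. Thus, the bounds in the definitions of $\mathcal D(R)$ and $\mathcal G(C)$ exclude nothing. The solutions of (4a) and (4b) are obtained by freely choosing rows $r_1,\dots,r_p\in[R]$ and columns $j_1,\dots,j_p\in[C]$. For such a choice,

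$$
y_i=2^{-2T}\sum_{i'\in[p]}E_{i'}M_{r_{i'}j_i}.
$$

The left-hand side of (4c) is therefore the integer

$$
Z=\sum_{i,i'\in[p]}E_iE_{i'}M_{r_{i'}j_i}.
$$

By (3), every term except the one with $i=i'=l$ vanishes modulo $q_l$. Consequently,

$$
Z\equiv\langle\sigma_l(r_l,j_l)\rangle\pmod{q_l}\qquad\text{for all }l\in[p]. \tag{5}
$$

Suppose that (4c) holds. Its right-hand side is congruent to $\langle\omega_l\rangle$ modulo $q_l$. Both $\langle\omega_l\rangle$ and $\langle\sigma_l(r_l,j_l)\rangle$ lie in $[0,q_l)$, so (5) gives $\omega_l=\sigma_l(r_l,j_l)\in S_l$.

Conversely, let $\omega_i\in S_i$ for all $i$, and choose $(r_i,j_i)$ with $\sigma_i(r_i,j_i)=\omega_i$. By (5), the integers $Z$ and $\sum_iE_i\langle\omega_i\rangle$ are congruent modulo $Q$. Both lie in $[0,p^2Q^3)$. Their difference is thus $Q$ times an integer of absolute value less than $p^2Q^2\le2^{2T}$. This integer can be written as $\langle z^+\rangle-\langle z^-\rangle$, which proves the claim.

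*Size.* By Lemma 2, the two routing constraints have size $O(R+C+p\log2p)$. By Lemma 3(ii), the equations for $Y$ have size $O(\kappa R+C)$. The same lemma, with a single input fixed to 1, gives size $O(\kappa+p)$ for the equations for $\lambda$. The coefficients in (4c) are integers of absolute value less than $2^{3T}$, so Lemma 3(i) models this equation with size $O(T)$. The result is a $B$-formulation of size

$$
O(W+\kappa R+C)=O(W+\sqrt{m\kappa}).
$$

The assertion follows from $\kappa\le1+T_0/B$. □

As an illustration, let $p=2$, $q_1=4$, and $q_2=9$. Then $Q=36$, $E_1=9$, $E_2=28$, and

$$
Z=81M_{r_1j_1}+252\,(M_{r_2j_1}+M_{r_1j_2})+784M_{r_2j_2}.
$$

The two unwanted entries carry the factor $252=7\cdot36$ and are absorbed by $z^\pm$.

In our applications, about $H$ bits of data are cut into at most $m$ words per set. The following choice of $m$ balances the terms of Theorem 1.

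**Corollary 1** *Let $H,U\ge1$ and $m=\lceil H/(H^{1/3}+U)\rceil$. If $W=O(H/m+U)$ in Theorem 1, then both $W$ and the size of the formulation are $O(\psi_B(H)+U)$.*

*Proof* Let $V=H^{1/3}+U$. Then $H/m\le V$, so $W=O(V)$. Moreover, $m\le H^{2/3}+1$ and $mV\le H+V$. □

## 4 The case of a priori relaxations

We now determine $s_B(n_1,\dots,n_p)$ up to constant factors. We start by enclosing a graph in boxes whose centers form a lattice walk.

**Lemma 4** *Let $f\in\mathcal L(n)$ and $\ell=(2n+1)^d$. There are points $(g_j,h_j)\in\mathbb Z^d\times\mathbb Z$, $j\in[\ell]$, of maximum norm at most $2n$ such that consecutive points differ by at most 1 in each coordinate and the set*

$$
\Omega(f)=\big\{(u,v)\in[0,n]^d\times\mathbb R:\ \|4u-2g_j\|_\infty\le1\text{ and }|2v-h_j|\le1\text{ for some }j\big\} \tag{6}
$$

*contains $\operatorname{graph}(f)$ and consists of points with $|v-f(u)|\le1$.*

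*Proof* Enumerate $\{0,\dots,2n\}^d$ as $g_1,\dots,g_\ell$ so that consecutive points are neighbors in the grid. Such an order is obtained by induction on $d$, traversing successive layers in alternating directions. Put $h_j=\lfloor2f(g_j/2)+1/2\rfloor$. The function $g\mapsto2f(g/2)$ is 1-Lipschitz and vanishes at 0. Hence, $|h_{j+1}-h_j|\le1$ and $|h_j|\le2n$.

Every $u\in[0,n]^d$ satisfies $\|2u-g_j\|_\infty\le1/2$ for some $j$. For each such $j$, we have $|2f(u)-h_j|\le1/2+1/2=1$. This shows that $(u,f(u))\in\Omega(f)$, and that $|2v-2f(u)|\le2$ on $\Omega(f)$. □

**Lemma 5** *For $f_i\in\mathcal L(n_i)$, $i\in[p]$, the set $\prod_i\Omega(f_i)$ has a $B$-formulation of size $O(\psi_B(N)+p\log N)$.*

*Proof* Choose $m$ as in Corollary 1 with $H=N$ and $U=p\log N$. Let $\ell_i\le3^dN_i$ be the length of the walk of $f_i$, and let $t_i=\lceil\ell_i/m\rceil$. Extend the walk to length $mt_i$ by repeating its last point, and cut it into $m$ blocks of $t_i$ consecutive points.

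We encode a block by a word with two parts. The first contains the binary expansions of the coordinates of its first point, each increased by $2n_i$. The second contains the positive and negative parts $\tau_k^+,\tau_k^-\in\{0,1\}^{d+1}$ of its $t_i-1$ steps. Let $S_i$ be the set of these words. Their length is $w_i=O(t_i+\log n_i)$. Since $N\ge2p$, we have $W=O(N/m+p\log N)$. By Corollary 1, $\prod_iS_i$ has a $B$-formulation of the asserted size.

It remains to choose a point within each selected block. For each $i$, introduce binary variables $\pi_1\ge\dots\ge\pi_{t_i-1}$ and set

$$
(g,h)=(\text{first point of the block})+\sum_{k=1}^{t_i-1}\pi_k(\tau_k^+-\tau_k^-). \tag{7}
$$

The first point is an affine function of the word. A product $\rho=\pi\tau$ of two binary variables is modeled by $0\le\rho\le\pi$, $\rho\le\tau$, and $\rho\ge\pi+\tau-1$. Thus, $(g,h)$ ranges exactly over the points of the block.

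Finally, impose the inequalities of (6) on $(u_i,v_i)$ and $(g,h)$. These inequalities and (7) are $O(1)$ constraints with integer data of absolute value $O(n_i)$, to which we apply Lemma 3(i). The part added for index $i$ has size $O(w_i)$, which sums to $O(W)$. □

Next, we replace $p\log N$ by $\sum_i\log N_i$ by grouping the functions.

**Proposition 1** *We have $s_B(n_1,\dots,n_p)=O\big(\psi_B(N)+\sum_i\log N_i\big)$.*

*Proof* Let $\theta_k=2^{2^k}$ for $k\ge0$. Put index $i$ into class $k$ if $\theta_k\le N_i<\theta_{k+1}$. Split class $k$ into full groups of $\theta_{k+1}$ indices and at most one smaller group. We apply Lemma 5 to each group $G$ separately, and write $N_G=\sum_{i\in G}N_i$.

For a group in class $k$, we have $N_G\le\theta_{k+1}^2=\theta_{k+2}$. Hence, $\log N_G\le4\log N_i$ for all $i\in G$, and the terms $|G|\log N_G$ sum to $O(\sum_i\log N_i)$.

For a full group, $\psi_B(N_G)\le2\sqrt{N_G}\le2|G|$, and these terms sum to at most $2p$. For the smaller groups, let $k^*$ be the largest index of a nonempty class, so that $\theta_{k^*}\le N$. Those in the classes $k^*$ and $k^*-1$ contribute at most $2\psi_B(N)$. The others contribute at most

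$$
\sum_{k\le k^*-2}\psi_B(\theta_{k+2})\le\sum_{j\ge0}\psi_B(2^{-j}N)=O(\psi_B(N)).\qquad\square
$$

### 4.1 Lower bounds

We use Warren's theorem [24] in the version of [1]; see also [10, Theorem 10]. If $\mu\ge\rho$, then $\mu$ real polynomials of degree at most $\Delta\ge1$ in $\rho$ variables attain at most $(8e\Delta\mu/\rho)^\rho$ sign patterns in $\{-1,0,1\}^\mu$.

**Lemma 6** *Fix a set $\mathcal T\subset\mathbb R^\nu$ of $m\ge1$ points. As $S$ ranges over the subsets of $\mathbb R^\nu$ that have a $B$-formulation of size at most $s$, the number of different sets $S\cap\mathcal T$ is at most $2^{4s^2(3s+4+\log m)}$. For finite $B$, it is also at most $2^{12Bs^2}$.*

*Proof* Pad each formulation with zeros so that it has $s$ inequalities, $s$ auxiliary continuous variables, and $s$ binary variables. Since $\nu\le s$, it is specified by at most $4s^2$ numbers. For finite $B$, each number has at most $2^{B+1}+1\le2^{3B}$ possible values, which gives the second bound.

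Fix $x\in\mathcal T$ and an assignment of the binary variables. The remaining system is $Dy\le g$, where $D$ is an $s\times s$ matrix and all entries of $D$ and $g$ are linear in the data of the formulation. We claim that the signs of the minors of $(D\mid g)$ determine whether this system is feasible.

A minimal face of a nonempty polyhedron $\{y:Dy\le g\}$ has the form $\{y:D_Iy=g_I\}$ for a possibly empty set $I$ of linearly independent rows. Hence, the system is feasible if and only if, for some nonsingular and possibly empty submatrix $D_{IJ}$, the point with $y_J=D_{IJ}^{-1}g_I$ and all other entries zero is feasible. The slack of a row $l\notin I$ at this point is

$$
\det\begin{pmatrix}D_{IJ}&g_I\\D_{lJ}&g_l\end{pmatrix}\Big/\det D_{IJ},
$$

which proves the claim.

There are at most $2^{2s+1}$ minors for each of the $m2^s$ choices of $x$ and the binary variables. Thus, $S\cap\mathcal T$ is determined by the signs of at most $\mu=m2^{3s+1}$ polynomials of degree at most $s$ in at most $\rho=4s^2$ variables. Warren's theorem bounds the number of patterns by $(2em2^{3s+1})^{4s^2}$, which gives the first bound. □

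**Proposition 2** *We have $s_B(n_1,\dots,n_p)=\Omega\big(\psi_B(N)+\sum_i\log N_i\big)$.*

*Proof* Let $s=s_B(n_1,\dots,n_p)$. Let $G_i$ be the set of nonzero points of $(2\mathbb Z)^d\cap[0,n_i]^d$. Then $m:=\sum_i|G_i|\ge N/2^{d+1}$. For arbitrary subsets $A_i\subseteq G_i$, define

$$
f_i(u)=\max\{0,\,2-\operatorname{dist}_\infty(u,A_i)\},
$$

with $f_i=0$ if $A_i$ is empty. This function belongs to $\mathcal L(n_i)$, equals 2 on $A_i$, and vanishes on $G_i\setminus A_i$.

For $u\in G_i$, consider the point with component $(u,2)$ at index $i$ and component $(0,0)$ at all other indices. It belongs to a joint relaxation of $f_1,\dots,f_p$ if and only if $u\in A_i$. All $2^m$ subsets of these $m$ points therefore occur in Lemma 6, and

$$
m\le4s^2(3s+4+\log m).
$$

If $s\ge\log m$, this gives $m\le32s^3$. Otherwise, it gives $m\le32\log^3m$, so $m$ is bounded by an absolute constant. In both cases, $s=\Omega(N^{1/3})$. For finite $B$, we also obtain $m\le12Bs^2$, that is, $s=\Omega(\sqrt{N/B})$.

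For the last term, take $f_i(u)=u_1^2/(2n_i)$, where $u_1$ denotes the first coordinate of $u$. Consider the points of its graph over $(3j\sqrt{n_i},0,\dots,0)$ for integers $0\le j\le\sqrt{n_i}/3$. There are at least $\sqrt{n_i}/3$ of them, and the midpoint of any two lies at least $9/8$ above the graph.

Two different $p$-tuples of such points cannot be feasible for the same assignment of the binary variables, because their midpoint would then be feasible as well. Hence, there are at least $\sum_i(\frac12\log n_i-\log3)$ binary variables. Adding the $(d+1)p\ge2p$ original variables gives $s\ge\frac1{2d}\sum_i\log N_i$. □

Propositions 1 and 2 together prove our main theorem.

**Theorem 2** *Fix $d\ge1$. For all $p\ge1$, all integers $n_1,\dots,n_p\ge2$, and all $B\in\{1,2,\dots\}\cup\{\infty\}$,*

$$
s_B(n_1,\dots,n_p)=\Theta\Big(N^{1/3}+\sqrt{N/B}+\sum_{i\in[p]}\log N_i\Big),
$$

*where $N_i=n_i^d$ and $N=\sum_iN_i$. The constants depend on $d$ only.*

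Applying the theorem once to a single function and once to all $p$ functions answers the question from the introduction.

**Corollary 2** *Let $N_1=\dots=N_p$. Formulations that model each nonlinearity with its own variables and constraints need size $\Omega(pN_1^{1/3})$ in the worst case, whereas*

$$
s_\infty(n_1,\dots,n_p)=\Theta\big((pN_1)^{1/3}+p\log N_1\big).
$$

*For $p\ge\sqrt{N_1}$, the optimal worst-case size per nonlinearity is $\Theta(\log N_1)$. For $p\ge N_1$, this is attained with all coefficients in $\{0,\pm1,\pm2\}$.*

**Remark 1** The construction uses $O(N)$ function values. With the explicit superconcentrators of [6], it can be carried out in time polynomial in $N$ once the walks of Lemma 4 are known. It does not compress the information about the functions: by the proof of Proposition 2, any encoding of a joint relaxation needs $\Omega(N)$ bits in the worst case. This information sits in the dense matrix $M$. Moreover, (4) relies on exact feasibility. Its continuous variables carry up to $O(T)$ significant bits even for $B=1$, so the formulations are not intended for floating-point solvers.

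## 5 The case of adaptively refined relaxations

We now return to $d=1$ and to the master problem of [18]. For each $i\in[p]$, it uses a finite set of at least two sampling points. Two consecutive points $\alpha<\alpha'$ with stored function values $\gamma,\gamma'$ define the polytope

$$
\alpha\le x_{i_1}\le\alpha',\qquad|x_{i_2}-\gamma|\le L_i(x_{i_1}-\alpha)+\delta_i,\qquad|x_{i_2}-\gamma'|\le L_i(\alpha'-x_{i_1})+\delta_i. \tag{8}
$$

For $\delta_i=0$, this is the quadrilateral in [18, (9)]. For $\delta_i>0$, it is the polytope in [18, (14)] for inexact evaluations with a constant error bound. Let $\Omega_i$ be the union of the $K_i$ polytopes of the $i$th function, and let $K=\sum_iK_i$. The model of $\prod_i\Omega_i$ in [18, Lemma 1] has size $\Theta(K)$.

**Assumption 1** There are $\eta>0$ and an integer $w\ge1$ such that all sampling points and stored function values are integer multiples of $\eta$ of absolute value less than $2^w\eta$.

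**Theorem 3** *Suppose that Assumption 1 holds. For every $B$, the set $\prod_i\Omega_i$ has a formulation of size $O(\psi_B(Kw)+pw)$ in which all but $O(p)$ coefficients and right-hand sides are integers of absolute value at most $2^B$. In particular, it has a formulation of size $O((Kw)^{1/3}+pw)$.*

*Proof* First, let $p\le4^w$, so that $\log2p=O(w)$. A polytope (8) is specified by its record $(\alpha,\alpha',\gamma,\gamma')$. We divide each entry by $\eta$, add $2^w$, and store the result in $w+1$ bits.

Choose $m$ as in Corollary 1 with $H=Kw$ and $U=pw$. Repeating records if necessary, distribute the records of the $i$th function over $m$ words with $t_i=\lceil K_i/m\rceil$ records each. Then $W=O(Kw/m+pw)$. By Corollary 1, the choice of one word for each $i$ has a $B$-formulation of the asserted size.

For each $i$, select one of the $t_i$ records in the word by binary variables that sum to 1. Every bit of the selected record is a sum of $t_i$ products of two binary variables, which we linearize as in Lemma 5. Lemma 3(i) recovers the four integers from these bits. This adds size $O(\sum_it_iw)=O(W)$. The inequalities (8) are jointly linear in $x$ and the record, so we can impose them directly. Only these $6p$ inequalities involve $\eta$, $L_i$, and $\delta_i$.

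If $p>4^w$, split the functions into full groups of $4^w$ members and at most one smaller group, and treat each group as above. Assumption 1 implies $K_i<2^{w+1}$. For a full group, we thus have $H\le4^w2^{w+1}w\le16^w$ and $\psi_B(H)\le2\cdot4^w$. The full groups therefore have total size $O(pw)$, and the smaller group has size $O(\psi_B(Kw)+pw)$. □

**Remark 2** With exact evaluations and known Lipschitz constants, a rounded version of [18, Algorithm 1] satisfies Assumption 1. Work in the coordinates (2), round the stored function values to the nearest multiple of $\eta=1/4$, and take $\delta_i=1/8$. The polytopes (8) then cover the graph, and each of their points violates the nonlinear equation by at most $\alpha'-\alpha+1/4$.

An interval is refined only if the violation exceeds 1, and hence only if its length exceeds $3/4$. Its middle half then contains a multiple of $1/4$, which we take as the new sampling point. The method terminates because there are finitely many such points, and Assumption 1 holds with $w=O(\log\max_in_i)$.

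Since $K\le pk$ in iteration $k$, the $k$th master problem can be modeled with $O((pkw)^{1/3}+pw)$ additional variables and constraints. This is $O(pw)$ throughout the first $(pw)^2$ iterations.

## 6 Conclusion

We determined the worst-case size of mixed-binary linear relaxations of $p$ Lipschitz nonlinearities with a fixed number of arguments, up to constant factors and for every bound on the coefficients. This size is far from additive. Once there are sufficiently many nonlinearities of the same resolution, each costs only logarithmically many variables and constraints. For fixed-point data, the same technique represents the master problems of [18] exactly.

Our results give no guarantee on the strength of the LP relaxation or on solution times, and the lower bounds do not cover general integer variables. Two questions remain open. The first is how much of the saving survives if the formulation must be sharp or ideal. The second is whether unrelated nonlinearities can still share a formulation that remains valid when its constraints are satisfied only up to a tolerance that is polynomially small in $\varepsilon/p$.
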